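# The Price of Decentralization in Structured Stochastic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether $N$ agents on a network can always match a centralized bandit algorithm that makes the same total number of pulls. For unstructured and linear bandits they can, and the network enters the regret only through an additive term. We show that this fails for general structured bandits, and we determine what is true instead. For Bernoulli rewards, a model class $\mathcal F$ and a connected graph with balls $B(v,r)$, the speedup that cooperation can guarantee is
$$\max\Big\{\max_{v,r}\sqrt{\frac{|B(v,r)|}{r+1}},\ \frac{N}{\ln|\mathcal F|}\Big\},$$
up to factors polylogarithmic in $N$ and the horizon. A black-box reduction attains this speedup for every centralized algorithm and on every instance. A matching lower bound holds on every graph, even with unlimited messages. Thus, for rich classes, $N$ agents are in the worst case worth $\sqrt N$ agents on a complete graph, $N^{1/4}$ on a square grid, and one on a cycle. Both results extend to directed and time-varying networks.

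## 1 Introduction

A learner in a stochastic bandit problem repeatedly chooses an arm and sees a noisy reward. Her regret is the expected reward lost by not always choosing a best arm. The problem is *structured* if the mean reward function is known to lie in a class $\mathcal F$. One arm may then reveal information about others, which makes learning possible when there are too many arms to try.

When $N$ agents play the same problem for $T$ steps, the natural benchmark is one learner with $NT$ pulls. Martínez-Rubio, Kanade and Rebeschini [1] showed that, for unstructured arms, a network meets this benchmark up to a constant factor and an additive term that depends on its spectral gap. Results of the same form have since been proved for several other models. They suggest a general principle: with stochastic rewards, cooperation gives a linear speedup, and the network only matters during a transient. We show that the principle is false and find the correct speedup for every network.

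**Problem Formulation.** Let $R^\pi(n)$ be the regret of a centralized algorithm $\pi$ after $n$ pulls. The network achieves a speedup of $S$ over $\pi$ if its regret per agent is about $R^\pi(ST)/S$. Hence $S=N$ is the centralized benchmark, and $S=1$ is what agents obtain by running $\pi$ in isolation. We look for the largest $S$ that can be achieved for all algorithms $\pi$ and all classes with $\ln|\mathcal F|\le H$.

**Main Contributions.** We associate a rate $\rho$ with each network. For a fixed graph it is of order $\max_{v,r}\sqrt{|B(v,r)|/(r+1)}$. Up to logarithmic factors, the best speedup is
$$S=\max\{\rho,\ N/H\}.$$

- Every centralized algorithm can be run on the network with speedup $S$ (Theorem 3.2). The guarantee holds separately for each instance and does not depend on the number of arms.
- On every network there is a problem for which no decentralized algorithm does better (Theorem 3.3). This bound applies to all algorithms, whether or not they are reductions.
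- For problems with centralized regret of order $\sqrt n$, the graph therefore enters the coefficient of $\sqrt T$ (Corollary 3.4). It does so through the growth of its balls, and the spectral gap does not determine the answer.

| Graph | Order of $\rho$ |
|---|---|
| Complete graph, star | $\sqrt N$ |
| Bounded-degree expander | $\sqrt{N/\ln N}$ |
| Grid of fixed dimension $d$ | $N^{(d-1)/(2d)}$ |
| Cycle, path | $1$ |

**Future work.** Our reduction is information-theoretic. It enumerates $\mathcal F$, uses long messages and requires the network to be known in advance. It would be useful to remove these requirements. Our hard problems depend on the horizon and have exponentially many arms, and we do not determine how far their size can be reduced. We have not optimized the logarithmic factors or the additive term.

### 1.1 Related Work

**Decentralized Bandits.** Landgren et al. [2] and Martínez-Rubio et al. [1] combine upper confidence bounds with gossip. Barnea et al. [3] bound the regret of each agent with an additive term that does not depend on the graph. A linear speedup, up to logarithms, is also known for linear bandits with a server [4] and on a graph [5]. The network is known to affect the $\sqrt T$ term when the agents face different adversarial losses [6]. In our setting all agents draw independent rewards from the same distributions.

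**Delays and Batches.** The closest reduction is that of Joulani et al. [7]. It adapts any stochastic bandit algorithm to delays by storing rewards in one queue per arm, at an additive cost that grows with the number of arms. Yang et al. [8] treat general decision problems, but need a base algorithm that already uses few batches. Levy et al. [9] study delays for contextual bandits with a general function class. Hanneke and Wang [10] separate adaptive from nonadaptive algorithms for structured bandits. Our separation persists when the number of rounds is far larger than $\ln|\mathcal F|$.

**Techniques.** Guessing the continuation of a sequential process and verifying it in parallel is the idea behind speculative decoding [11] and the sampler of Anari et al. [12]. Our verification step borrows the random thresholds of replicable learning [13] and the lazy evaluation used in Bernoulli factories [14]. Our predictor combines halving [15] with a tempered posterior [16]. The tree in the lower bound is inspired by the failure of martingale decoupling in $\ell_\infty$ [17]. Rewarding a string that is weakly correlated with the input is a device from query complexity [18], and our reduction of the class size is a soft-covering argument [19].

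## 2 Model and Problem Formulation

A problem consists of a finite set of arms and a finite class $\mathcal F$ of functions from arms to $[1/4,3/4]$. Let $H\ge\max\{1,\ln|\mathcal F|\}$. Pulling arm $a$ returns an independent Bernoulli reward with mean $\mu(a)$, where $\mu\in\mathcal F$ is unknown. The gap of $a$ is $\Delta(a)=\max_{a'}\mu(a')-\mu(a)$. For a centralized algorithm $\pi$, we write $R^\pi_\mu(n)$ for the expected sum of the gaps of its first $n$ pulls.

There are $N\ge2$ agents. At time $t$ each one pulls an arm and then sends messages along the edges of a directed graph $G_t$. We identify a pull with its pair $z=(i,t)$ of agent and time. We say that $(i,t)$ *precedes* $(i',t')$, and write $(i,t)\prec(i',t')$, if $t<t'$ and the first reward can be relayed to $i'$ before she acts at time $t'$. This relation is transitive. We assume that, for some integer $D\ge1$, each pull precedes all pulls made at least $D$ steps later. For a fixed connected undirected graph, $D$ is the diameter.

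A decentralized algorithm chooses the arm $a_z$ as a function of a shared random seed and the rewards of the pulls that precede $z$. It may depend on $\mathcal F$, on $T$ and on the graphs. Its regret is
$$R_\mu(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^N\Delta(a_{(i,t)}).$$
We write $L=\lceil2\ln(2NT)\rceil$, so that $e^L\ge4(NT)^2$. The symbol $\lesssim$ hides absolute constants only.

A *chain* is a sequence $W_1\prec\dots\prec W_J$ of nonempty sets of pulls such that every pull of $W_j$ precedes every pull of $W_{j+1}$. Its *weight* is $\sum_j\sqrt{|W_j|}$. Let $\ell(t)$ be the largest weight of a chain within the first $t$ steps. Choose any burn-in time $T_0\in\{1,\dots,T\}$ and define
$$\rho=\min_{T_0\le t\le T}\frac{\ell(t)}t,\qquad S=\max\Big\{\rho,\frac NH\Big\}.$$
For a fixed graph we take $T_0=1$.

**Lemma 2.1.** *For every network, $\max\{1,\frac12\sqrt{N/D}\}\le\rho\le\sqrt N$. For a fixed connected undirected graph $G$, let $B(v,r)$ be the set of agents within distance $r$ of $v$, and let*
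$$\rho_G=\max_{v,\ r\ge0}\sqrt{\frac{|B(v,r)|}{r+1}}.$$
*If $T\ge N$, then $\rho_G/3\le\rho\le\ell(T)/T\le3\rho_G$.*

## 3 Algorithm

We call our reduction Decentralized Speculative Simulation (DSS). The agents use the seed to fix the internal randomness of $\pi$. They then build a *record*, which is a simulated sequence of rewards for $\pi$.

The record grows in stages, one for each set of a chain $W_1\prec\dots\prec W_J$. Stage $j$ has a predetermined *length* $k_j$ and appends at most $k_j$ bits to the record. To do so it executes a *plan*, which is a list of at most $|W_j|$ arms, each assigned to one pull of $W_j$. These pulls have access to all earlier stages, so they all compute the same plan.

A plan has to anticipate the choices of $\pi$, and for this we need to predict rewards. Give each $f\in\mathcal F$ a weight equal to the square root of its likelihood on the rewards of the plans executed so far. The prediction $q(a)$ is a weighted median of the values $f(a)$. In particular, $q(a)\in[1/4,3/4]$.

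**Lemma 3.1.** *Suppose that arms are pulled in batches, each chosen before its rewards are drawn. Let $q_j$ be the median before batch $j$. Let $E_j$ be the sum of $(q_j(a)-\mu(a))^2$ over that batch, with multiplicity. Then $\sum_j\min\{1,E_j\}$ has expectation at most $6H$, and it is at most $6(H+L)$ with probability at least $1-e^{-L}$.*

To *speculate* for $k$ steps, freeze $q$ and draw independent uniform variables $U_1,\dots,U_k$ on $[0,1]$. For $r=1,\dots,k$, let $a_r$ be the arm that $\pi$ chooses after the record followed by $y_1,\dots,y_{r-1}$, and set $y_r=\mathbb 1[U_r\le q(a_r)]$.

The guess $y_r$ has mean $q(a_r)$, whereas $\pi$ should see a bit with mean $\mu(a_r)$. We correct it by comparing the same $U_r$ with an almost unbiased estimate $\hat\mu_r$, defined as follows. Let $h$ be the integer with $64k\le2^h<128k$. For each *level* $i=0,\dots,h$, let $X_i$ and $X_i'$ be two averages, each of $L4^i$ fresh rewards of $a_r$. Let $\iota$ be the first $i<h$ with $|X_i-q(a_r)|>2\cdot2^{-i}$, or $\iota=h$ if there is none. Set
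$$\hat\mu_r=\text{the projection of }X'_\iota\text{ onto }\big[q(a_r)-7\cdot2^{-\iota},\ q(a_r)+7\cdot2^{-\iota}\big].$$

Most of these rewards are never drawn. Call level $i$ *needed* if $7\cdot2^{-i}\ge|U_r-q(a_r)|$. The needed levels form an initial segment and are known before any arm is pulled. Their rewards tell us whether $\iota$ is a needed level. If it is, we know $\hat\mu_r$. If it is not, then $|\hat\mu_r-q(a_r)|<|U_r-q(a_r)|$, so $\hat\mu_r$ and $q(a_r)$ lie on the same side of $U_r$. In both cases the needed levels determine
$$y_r^*=\mathbb 1[U_r\le\hat\mu_r].$$
They contain $O(Lk)$ rewards on average. Hence $O(Lk^2)$ parallel pulls can verify $k$ steps, which explains the square root in the weight of a chain.

> **Algorithm 1. Verified stage of length $k$.** Let $M=2^{16}Lk^2$.
>
> 1. Speculate for $k$ steps. Let $m_r$ be the number of rewards in the needed levels of step $r$.
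> 2. Call step $r$ *funded* if $m_1+\dots+m_{r-1}\le M$.
> 3. Execute the plan with $M/k$ copies of every $a_r$, plus $m_r$ copies for the needed levels of every funded step.
> 4. For $r=1,\dots,k$: if step $r$ is not funded, stop. Otherwise append $y_r^*$ to the record, and stop if $y_r^*\ne y_r$.

Since $m_r\le3L4^h\le M$, this plan has between $M$ and $3M$ entries. When $W_j$ is too small for it, we use a *direct stage* of length one. It pulls the next arm of $\pi$ once and appends the reward.

When $H$ is small, it is cheaper to make the predictions so accurate that the guesses need no correction.

> **Algorithm 2. Trusted stage of length $k$.** Let $m=\lceil216L(H+L)\rceil$.
>
> 1. Speculate for $k$ steps. Execute the plan with $m$ copies of every $a_r$.
> 2. Feed the rewards into the weights one at a time, in the order of the steps. Just before each reward of step $r$, compute the current median at $a_r$. Let $\tilde\mu_r$ be the average of these $m$ medians.
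> 3. For $r=1,\dots,k$: if $m\sum_{u\le r}(q(a_u)-\tilde\mu_u)^2>1$, stop and call the stage *interrupted*. Otherwise append $y_r$.

Pulls that are not assigned to a plan imitate earlier plans, and their rewards are ignored. Stage $j$ issues $k_j$ *tickets*, numbered consecutively across stages. Given parameters $s>0$ and $t_1$, an unassigned pull at time $t>t_1$ draws a fresh uniform $U\in[0,1)$ and takes ticket number $\lceil s(t-t_1-U)\rceil$. It then plays a uniformly random entry of the plan that issued this ticket. Up to time $t_1$, unassigned pulls are arbitrary.

DSS uses verified and direct stages if $\rho\ge N/H$, and trusted stages otherwise. The chain and the parameters are specified in Appendix A.1.

**Theorem 3.2 (Regret of DSS).** *For every network, every problem, every centralized algorithm $\pi$ and every $\mu\in\mathcal F$, DSS satisfies*
$$R_\mu(T)\lesssim L^2\,\frac NS\,R^\pi_\mu\big(\lceil ST\rceil\big)+LNDH+NT_0.$$

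**Theorem 3.3 (Lower bound).** *There is an absolute constant $C$ with the following property. Consider any network, let $T\ge N^2$ and $H\ge CL$, and set*
$$n=\big\lceil CL^3\max\{\ell(T),\,NT/H\}\big\rceil.$$
*For every $\Gamma\in[128L,\ n/4]$ there is a problem with $\ln|\mathcal F|\le H$ such that:*

1. *One centralized algorithm $\pi$ has $R^\pi_\mu(t)\le\sqrt{\Gamma\min\{t,n\}}$ for all $t$ and all $\mu\in\mathcal F$.*
2. *Every decentralized algorithm has $\max_{\mu\in\mathcal F}R_\mu(T)\ge\frac{NT}8\sqrt{\Gamma/n}$.*

**Corollary 3.4.** *Fix a connected undirected graph $G$, and let $H\ge CL$, $T\ge N^3H^2$ and $128L\le\Gamma\le T$. Consider the problems with $\ln|\mathcal F|\le H$ that admit a centralized algorithm with regret at most $\sqrt{\Gamma t}$ for all $t$ and $\mu$. Up to factors polynomial in $L$, the largest minimax regret of the network among these problems is*
$$N\sqrt{\frac{\Gamma T}{\max\{\rho_G,\ N/H\}}}.$$

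**Remark 3.5 (Optimality on time-varying networks).** Let $H\ge CL$. Suppose that, for some $S'$ and $T_1$, a guarantee $R_\mu(T)\le(N/S')R^\pi_\mu(NT)+NT_1$ can be achieved for all $\pi$ and all problems with $\ln|\mathcal F|\le H$. Apply Theorem 3.3 with $\Gamma=n/4$ at a horizon $t$ with $\max\{N^2,32T_1\}\le t\le T$. It gives $Nt/16\le Nn/(2S')+NT_1$, and therefore
$$S'\lesssim L^3\max\{\ell(t)/t,\ N/H\}.$$
So, after a burn-in, the growth of $\ell$ that Theorem 3.2 exploits is also necessary.

**Remark 3.6 (Comparison with previous work).** In the setting of Corollary 3.4, a linear speedup would give regret of order $\sqrt{\Gamma NT}$. For $H\ge N$, the true value is larger by a factor of $N^{1/4}$ on the complete graph, $N^{3/8}$ on the square grid and $N^{1/2}$ on the cycle, up to logarithms. On the cycle, communication brings no polynomial gain.

Theorem 3.2 does not recover the linear speedups known for special classes [1, 3–5], and Theorem 3.3 shows that no result of this generality can. Our communication model is more permissive than that of [1], where messages are short and global knowledge is limited. The lower bound therefore holds under those restrictions too.

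**Remark 3.7 (Variants of DSS).** A reward $x\in[0,1]$ can be replaced by a Bernoulli variable with mean $1/4+x/2$. This halves all gaps, so Theorem 3.2 applies to any bounded rewards when $\pi$ is run on the converted ones. An infinite class can be replaced by a finite subset that approximates it within $(NT)^{-2}$ in the supremum norm. Moving $\mu$ by this amount changes each regret by $O(1)$, so the bound increases by $O(L^2N)$.

## A Proofs

### A.1 Proof of Theorem 3.2

We may assume that $\pi$ is deterministic, since the bound can be averaged over its randomness. Let $\bar\Delta_j$ be the average gap of the entries of plan $j$. We use three lemmas, which are proved in Appendix A.3.

**Lemma A.1.** *Suppose that every pull at a time $t\le T$ is preceded by sets $W_j$ whose stage lengths add up to at least $s(t-t_1)$. Suppose also that plan $j$ has at most $\min\{|W_j|,Nk_j/s\}$ entries. Then*
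$$R_\mu(T)\le Nt_1+\frac{2N}s\,\mathbb E\sum_jk_j\bar\Delta_j.$$

**Lemma A.2.** *Consider verified and direct stages of total length $n\le NT$, with $3M\le NT$ in every verified stage. Then*
$$\mathbb E\sum_jk_j\bar\Delta_j\le3R^\pi_\mu(n)+3+6H\max_jk_j.$$

**Lemma A.3.** *Consider $J$ trusted stages of length $k$, with $kJ\le NT$. Then*
$$\mathbb E\sum_jk\bar\Delta_j\le e^2R^\pi_\mu(kJ)+24k(H+L)+1.$$

*Proof (Theorem 3.2).* Divide time into *windows* of $D$ steps. The pulls of window $w$ precede those of all windows from $w+2$ on. Stages will only use windows that end by time $T$.

**Case $\rho\ge N/H$.** In each of these windows, choose a chain of maximum weight. Intersecting any chain with the windows gives one chain per window, and the square root is subadditive. Hence the chosen chains of the first $w$ windows have total weight at least $\ell(wD)\ge\rho(wD-T_0)$.

Delete the sets with $\sqrt{|W|}>2N/\rho$. Each has $\sqrt{|W|}<\rho|W|/(2N)$, so a window loses weight at most $\rho D/2$. The first $w$ windows retain weight at least $\frac\rho2(wD-2T_0)$.

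Now repeatedly keep a heaviest undecided window and discard its undecided neighbors. Every window is equal or adjacent to a kept window that is at least as heavy. So the kept windows among the first $w+1$ have weight at least $\frac\rho6(wD-2T_0)$. No two kept windows are adjacent, so their sets form a single chain $W_1\prec W_2\prec\cdots$. A pull in window $w+3$ is preceded by the first $w+1$ windows. Therefore a pull at time $t$ is preceded by sets of total weight at least
$$\frac\rho6(t-t_1),\qquad\text{where }t_1=3D+2T_0.$$

Let stage $j$ be verified, with $k_j=\lfloor2^{-9}\sqrt{|W_j|/L}\rfloor$, if this number is positive. Otherwise let it be direct. In both cases
$$2^{-10}\sqrt{|W_j|/L}\le k_j\le2N/\rho.$$
Set $s=2^{-13}\rho/\sqrt L$. If the total length exceeds $\lceil sT\rceil$, truncate it to this value by dropping final stages and shortening the last remaining one. The first hypothesis of Lemma A.1 then holds.

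A verified plan has at most $3\cdot2^{16}Lk_j^2\le|W_j|$ entries. This is also at most $Nk_j/s$, because $k_j\le2^{-8}N/(\rho\sqrt L)$ in a verified stage. A direct plan has one entry, and $1\le N/s$. So the second hypothesis holds too, and Lemmas A.1 and A.2 give
$$R_\mu(T)\lesssim Nt_1+\frac{\sqrt L\,N}\rho\Big(R^\pi_\mu(\lceil\rho T\rceil)+\frac{NH}\rho\Big).$$
This proves the claim, since $N/\rho^2\le4D$ by Lemma 2.1.

**Case $\rho<N/H$.** Here $m\lesssim L^2H=L^2N/S$. If $ND<m$, every agent runs $\pi$ alone, and the regret is $NR^\pi_\mu(T)\le mR^\pi_\mu(\lceil ST\rceil)$.

Otherwise, let the sets $W_j$ be the odd windows, and use trusted stages with
$$k=\lfloor ND/m\rfloor,\qquad s=\frac k{2D},\qquad t_1=2D.$$
A pull at time $t$ is preceded by at least $(t-2D)/(2D)$ of these sets, and each plan has $km\le ND$ entries. So Lemma A.1 applies. Moreover, $kJ\le NT/m\le ST$ and $2N/s=4ND/k\le8m$. Lemma A.3 gives
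$$R_\mu(T)\lesssim mR^\pi_\mu(\lceil ST\rceil)+ND(H+L).\qquad\square$$

### A.2 Proof of Theorem 3.3

The arms are the nodes of a binary tree. Each internal node gives a very weak hint about which of its children is better, and a leaf is good if the path to it makes slightly more right turns than wrong ones. A single learner gains a fixed amount per pull by following the hints. The network can average many hints at one node, but its gain then grows only as the square root of their number.

Write $Q=NT$ and set
$$\gamma=\sqrt{32L/n},\qquad\varepsilon=\sqrt{\Gamma/(4n)},$$
so that $\gamma\le\varepsilon\le1/4$. The arms are the strings over $\{\pm1\}$ of length at most $n$. Those of length $n$ are *leaves*, and the others are *internal*. A parameter $\theta$ assigns a sign $\theta_u$ to each internal arm $u$. The *score* of a leaf $\lambda$ is
$$\sigma_\theta(\lambda)=\sum_{i=1}^n\lambda_i\,\theta_{\lambda_1\cdots\lambda_{i-1}},$$
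and the leaf is *good* if its score is at least $\gamma n/2$. Define
$$\mu_\theta(a)=\begin{cases}(1+\gamma\theta_a)/2&\text{if $a$ is internal,}\\ 1/2+\varepsilon&\text{if $a$ is a good leaf,}\\ 1/2&\text{otherwise.}\end{cases}$$
Some leaf has score $n$, so a good leaf exists. Every arm that is not a good leaf has gap in $[\varepsilon/2,3\varepsilon/2]$.

We encode rewards as signs $x_z\in\{\pm1\}$. For a deterministic decentralized algorithm, let $\mathbb P_\theta$ be the law of its run when *all* leaves have mean $1/2$ and the internal arms have the means above. This run can be coupled with the run under $\mu_\theta$ until a good leaf is first pulled. So the event that some good leaf is pulled, which we call a *hit*, has the same probability in both.

Put $\theta_a=0$ for leaves and $\xi_z=x_z-\gamma\theta_{a_z}$. For strings $w$ and $a$, let $c_w(a)=w_{|a|+1}$ if $a$ is a proper prefix of $w$, and $c_w(a)=0$ otherwise. The network enters the argument only through the next lemma, proved in Appendix A.3.

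**Lemma A.4.** *There is an absolute constant $C'$ such that, for every deterministic decentralized algorithm and every $\theta$, with $\mathbb P_\theta$-probability at least $0.9$,*
$$\sum_zc_\lambda(a_z)\xi_z\le C'\ln^3(nQ)\,\ell(T)\qquad\text{for all leaves }\lambda.$$

*Proof (Theorem 3.3).* Since $T\le\ell(T)\le Q$, we have $CL^3T\le n\le2CL^3Q$. In particular $\ln(nQ)\le\ln C+4L$. Since $T\ge N^2$, we also have $n^3\ge C^3LQ^2$. For $C$ large enough, it follows that
$$C'\ln^3(nQ)\,\ell(T)\le\frac n{16},\qquad11\gamma Q\le\frac n{16},\qquad2\gamma^2Q\le\frac H2,\qquad\ln\big(5001(n+2)Q\big)\le\frac H2.\tag{1}$$

**The centralized algorithm.** It repeats the following attempt. Starting from the empty string, it pulls the current string and appends the observed sign, until it reaches a leaf. It then pulls this leaf repeatedly and keeps the sum of the $\{0,1\}$ rewards, each reduced by $(1+\varepsilon)/2$. It abandons the leaf if this sum falls to $-1/\varepsilon$ or below.

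The score of the leaf is a sum of $n$ independent signs with mean $\gamma$. By Hoeffding's inequality, the leaf is good with probability at least $1-e^{-\gamma^2n/8}\ge1-e^{-8}$. For a good leaf, the exponential of $-4\varepsilon$ times the running sum is a supermartingale, by Hoeffding's lemma. So a good leaf is abandoned with probability at most $e^{-4}$. By Wald's identity, a bad leaf is abandoned after at most $(1/\varepsilon+1)\cdot2/\varepsilon\le3/\varepsilon^2$ pulls in expectation.

An attempt thus has expected regret at most $3\varepsilon n/2+3/\varepsilon\le1.55\,\varepsilon n$, where we used $\varepsilon^2n\ge64$. It is the last attempt with probability at least $0.98$. Hence, for every $\theta$ and $t$,
$$R^\pi_{\mu_\theta}(t)\le2\varepsilon\min\{t,n\}\le\sqrt{\Gamma\min\{t,n\}}.$$

**The network under a uniform parameter.** Fix a deterministic decentralized algorithm, draw $\theta$ uniformly, and run the algorithm under $\mathbb P_\theta$. Let $Y_u$ be the sum of the signs observed at the internal arm $u$, and let $\beta=\operatorname{artanh}\gamma\le2\gamma$. The likelihood of the transcript $\omega=(a_z,x_z)_z$ is proportional to
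$$\Lambda_\theta(\omega)=\prod_z(1+\gamma\theta_{a_z}x_z).$$
So, given $\omega$, the signs $\theta_u$ are independent with means $\tanh(\beta Y_u)$.

For all real $x$ we have $|x-\tanh x|\le x\tanh x$. Indeed, for $x\ge0$ this is equivalent to $2x\le e^{2x}-1$. Therefore
$$\mathbb E\sum_u|\beta Y_u-\tanh(\beta Y_u)|\le\beta\,\mathbb E\sum_uY_u\,\mathbb E[\theta_u\mid\omega]=\beta\,\mathbb E\sum_zx_z\theta_{a_z}\le\beta\gamma Q.$$
By Markov's inequality, the sum on the left is at most $10\beta\gamma Q$ with probability at least $0.9$. Combining this with Lemma A.4 and (1), with probability at least $0.8$ every leaf satisfies
$$\mathbb E[\sigma_\theta(\lambda)\mid\omega]\le\beta\sum_zc_\lambda(a_z)x_z+10\beta\gamma Q\le\beta\Big(\frac n{16}+11\gamma Q\Big)\le\frac{\gamma n}4.$$
Condition on a transcript for which all these posterior means are at most $\gamma n/4$. By Hoeffding's inequality, each pulled leaf is good with probability at most $e^{-\gamma^2n/32}=e^{-L}$. So the probability of a hit is at most $0.2+Qe^{-L}\le0.3$.

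**Reducing the class.** Let $\Lambda_*=10e^{\gamma^2Q}$. For every possible transcript $\omega$, define
$$\phi_\omega(\theta)=\min\{\Lambda_\theta(\omega),\Lambda_*\}\cdot\mathbb 1[\omega\text{ contains a leaf that is good for }\theta].$$
These functions do not depend on the algorithm, and there are at most $2^{(n+2)Q}$ of them. Draw $F=\lceil50\Lambda_*^2(n+2)Q\rceil$ independent uniform parameters $\theta^1,\dots,\theta^F$. By Hoeffding's inequality, the sample average of a given $\phi_\omega$ exceeds its mean by more than $0.1$ with probability at most $e^{-(n+2)Q}$. Fix a sample for which this happens for no $\omega$, and let $\mathcal F=\{\mu_{\theta^1},\dots,\mu_{\theta^F}\}$. By (1), $\ln|\mathcal F|\le H$.

Take any deterministic decentralized algorithm, and let $\mathbb E_0$ refer to its run with fair rewards. Then $\Lambda_\theta$ is the density of $\mathbb P_\theta$ with respect to that run. Under $\mathbb P_\theta$, each factor of $\Lambda_\theta$ has conditional mean at most $1+\gamma^2$. So $\mathbb P_\theta(\Lambda_\theta>\Lambda_*)\le0.1$, and
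$$\frac1F\sum_{i=1}^F\mathbb P_{\theta^i}(\text{hit})\le0.1+\mathbb E_0\Big[\frac1F\sum_{i=1}^F\phi_\omega(\theta^i)\Big]\le0.2+\mathbb E_0\,\mathbb E_{\theta\text{ uniform}}\,\phi_\omega(\theta)\le0.5.$$
Without a hit, the gaps add up to at least $\varepsilon Q/2$. The regret averaged over $\theta^1,\dots,\theta^F$ is therefore at least $\varepsilon Q/4=\frac Q8\sqrt{\Gamma/n}$. Averaging over the seed extends this to randomized algorithms. $\square$

### A.3 Other proofs

*Proof (Lemma 2.1).* The pulls of one agent form a chain of singletons, so $\ell(t)\ge t$. A chain within $t$ steps has at most $t$ sets and $Nt$ pulls, so $\ell(t)\le t\sqrt N$ by Cauchy–Schwarz. The odd windows, cut off at time $t$, form a chain that covers at least $t/2$ steps. A piece with $u\le D$ steps has weight $\sqrt{Nu}\ge u\sqrt{N/D}$. Hence $\ell(t)\ge\frac t2\sqrt{N/D}$.

For a fixed graph, let $B(v,r)$ attain $\rho_G$. Take the pulls of this ball in the first $r+1$ out of every $3(r+1)$ steps. These sets form a chain, and the same calculation gives $\ell(t)\ge\rho_Gt/3$.

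Conversely, consider any chain, and let $t_j$ be the earliest time in $W_j$. For $j<J$, put $u=t_{j+1}-t_j\ge1$. All pulls of $W_j$ precede some pull $(v,t_{j+1})$, so $|W_j|\le u|B(v,u)|\le2u^2\rho_G^2$. The last set has at most $NT$ pulls. For $T\ge N$ we obtain $\ell(T)\le\sqrt2\rho_GT+\sqrt{NT}\le3\rho_GT$. $\square$

*Proof (Lemma 3.1).* Let $\Phi_j$ be the total weight after batch $j$ divided by the weight of $\mu$. Then $\Phi_0\le e^H$ and $\Phi_j\ge1$. A reward of arm $a$ multiplies the ratio of the weights of $f$ and $\mu$ by a factor with mean
$$\sqrt{f(a)\mu(a)}+\sqrt{(1-f(a))(1-\mu(a))}\le e^{-(f(a)-\mu(a))^2/2}.$$

Condition on the past and on the arms of batch $j$. Let $Y(f)$ be the sum of $(q_j(a)-\mu(a))^2$ over the entries of the batch with $|f(a)-\mu(a)|\ge|q_j(a)-\mu(a)|$. Since $q_j$ is a median, each entry is counted for at least half of the weight. So $Y(f)\in[0,E_j]$ has mean at least $E_j/2$ when $f$ is drawn in proportion to its weight. By convexity, the conditional mean of $\Phi_j/\Phi_{j-1}$ is at most
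$$\mathbb E_fe^{-Y(f)/2}\le\frac{1+e^{-E_j/2}}2\le1-\frac{1-e^{-1/2}}2\min\{1,E_j\}\le e^{-\min\{1,E_j\}/6}.$$
Thus $\Phi_j\exp(\frac16\sum_{i\le j}\min\{1,E_i\})$ is a supermartingale, and $\mathbb E\exp(\frac16\sum_j\min\{1,E_j\})\le e^H$. Jensen's and Markov's inequalities give the two claims. $\square$

*Proof (Corollary 3.4).* By Lemma 2.1, both $\rho$ and $\ell(T)/T$ are within a factor of $3$ of $\rho_G$. The lower bound then follows from Theorem 3.3. The upper bound follows from Theorem 3.2, because
$$NDH\le N^2H\le N\sqrt{T/N}\le N\sqrt{\Gamma T/S}.\qquad\square$$

*Proof (Lemma A.1).* The sets that precede a given pull form an initial segment of the chain. By the first hypothesis, every requested ticket has therefore been issued by a plan that the agent knows. Each agent requests a given ticket at most $1/s$ times in expectation, and these draws are independent of the plans. So the unassigned pulls cost at most $Nt_1+(N/s)\,\mathbb E\sum_jk_j\bar\Delta_j$. By the second hypothesis, the assigned pulls cost at most $(N/s)\,\mathbb E\sum_jk_j\bar\Delta_j$. $\square$

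*Proof (Lemma A.2).* In the analysis we draw the rewards of all levels of all steps, including those the algorithm never uses.

**The estimate.** Fix a step with arm $a$, and abbreviate $q=q(a)$, $\mu=\mu(a)$ and $\delta=q-\mu$. Note that $4^h\le NT$. By Hoeffding's inequality, every $X_i$ and $X_i'$ is within $2^{-i}$ of $\mu$, except with probability $4(h+1)e^{-2L}\le e^{-L}$.

Suppose that they all are. We always have $\iota\ge1$, and so
$$|X_\iota'-q|\le|X'_\iota-\mu|+|\mu-X_{\iota-1}|+|X_{\iota-1}-q|\le(1+2+4)2^{-\iota}.$$
Hence $\hat\mu=X_\iota'$. Moreover, either $\iota=h$ or $2^{-\iota}<|\delta|$, so $|\hat\mu-q|\le2|\delta|+2^{-h}$.

The index $\iota$ is independent of the $X_i'$, so $\mathbb EX'_\iota=\mu$. Since $\hat\mu\in[0,1]$ and $e^{-L}\le2^{-h}$, we conclude that
$$|\mathbb E\hat\mu-\mu|\le e^{-L},\qquad\mathbb E|\hat\mu-q|\le2|\delta|+2\cdot2^{-h}.\tag{2}$$

**The record.** Reveal the steps of a stage in order. The arm $a_r$, and whether step $r$ appends a bit, are determined before $U_r$ and $\hat\mu_r$ are revealed. If the step does append a bit, all earlier guesses of the stage were correct, so $a_r$ is the choice of $\pi$ on the current record. By (2), the bit has conditional mean within $e^{-L}$ of $\mu(a_r)$. A direct stage appends a bit with exactly the right mean.

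We can therefore couple the record with a true run of $\pi$ of length $n$, so that the record is a prefix of the run except with probability $ne^{-L}$. Let $A_j$ be the sum of the gaps of the steps appended in stage $j$. Then
$$\mathbb E\sum_jA_j\le R^\pi_\mu(n)+n^2e^{-L}\le R^\pi_\mu(n)+1.\tag{3}$$

**The cost of a stage.** Consider a verified stage $j$ of length $k$. Condition on the earlier stages and on $y_1,\dots,y_k$. This fixes the arms and the errors $\delta_r=q(a_r)-\mu(a_r)$. Each distance $|U_r-q(a_r)|$ now has density at most $4$ and is independent of $\hat\mu_r$. So level $i$ is needed with probability at most $28\cdot2^{-i}$, and
$$\mathbb Em_r\le\sum_{i=0}^h2L4^i\cdot28\cdot2^{-i}\le112L2^h\le\frac M{4k}.$$
The plan has at least $M$ entries. Hence $\mathbb E[k\bar\Delta_j]\le\frac54\sum_r\Delta(a_r)$.

Suppose first that $(M/k)\sum_r\delta_r^2\le1$. Then $\sum_r|\delta_r|\le2^{-8}$ by Cauchy–Schwarz. By Markov's inequality, some step is unfunded with probability at most $1/4$. The event $y_r^*\ne y_r$ requires $|U_r-q(a_r)|\le|\hat\mu_r-q(a_r)|$. By (2), it occurs for some $r$ with probability at most
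$$8\sum_r|\delta_r|+8k2^{-h}\le\frac14.$$
So all $k$ steps are appended with probability at least $1/2$, and $\mathbb E[k\bar\Delta_j]\le3\,\mathbb EA_j$.

Suppose instead that $(M/k)\sum_r\delta_r^2>1$. Then the plan has $E_j>1$ in the notation of Lemma 3.1, and $k\bar\Delta_j\le k\min\{1,E_j\}$.

Removing the conditioning, we obtain
$$\mathbb E[k_j\bar\Delta_j]\le3\,\mathbb EA_j+k_j\,\mathbb E\min\{1,E_j\}.$$
This also holds for a direct stage. Sum over $j$ and apply (3) and Lemma 3.1. $\square$

*Proof (Lemma A.3).* For stage $j$, let
$$E_j=m\sum_{r=1}^k(q(a_r)-\mu(a_r))^2,\qquad\tilde E_j=m\sum_{r=1}^k(\tilde\mu_r-\mu(a_r))^2.$$
Apply Lemma 3.1 twice, first with the plans as batches and then with single pulls as batches. By Jensen's inequality, the second application bounds $\sum_j\tilde E_j$. With probability at least $1-2e^{-L}$, we get
$$\sum_j\big(2\min\{1,E_j\}+2\tilde E_j\big)\le24(H+L).\tag{4}$$

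An interrupted stage has $2E_j+2\tilde E_j>1$, so it contributes at least $1$ to this sum. Under (4), there are thus at most $24(H+L)$ interrupted stages.

Let $V_j$ be the sum of $(q(a_r)-\mu(a_r))^2$ over the steps appended in stage $j$. By the stopping rule, $mV_j\le\min\{E_j,2+2\tilde E_j\}$, which is at most the $j$th term of (4). Under (4), it follows that
$$V:=\sum_jV_j\le\frac{24(H+L)}m\le\frac1{9L}.$$

Now reveal each step in the following order: its arm, its $m$ rewards, and then $y_r$. Whether $y_r$ will be appended is known before it is drawn. Let $\Lambda$ be the product, over the appended bits, of their probability under $\mu(a_r)$ divided by their probability under $q(a_r)$. Reweighting the process by $\Lambda$ gives each appended bit conditional mean $\mu(a_r)$. Under the new law, the record is a true run of $\pi$ stopped after at most $kJ$ steps. If $A$ is the sum of the gaps of the appended steps, then
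$$\mathbb E[\Lambda A]\le R^\pi_\mu(kJ).$$

It remains to bound $\Lambda$ from below. Consider an appended bit with prediction error $\delta$. All means lie in $[1/4,3/4]$, so its contribution to $-\ln\Lambda$ has mean at most $\frac{16}3\delta^2$ and range at most $\frac{16}3|\delta|$. Hoeffding's lemma, applied bit by bit, gives $\mathbb E[\Lambda^{-L}e^{-9L^2V}]\le1$. So $-\ln\Lambda\le1+9LV$, except with probability $e^{-L}$.

With probability at least $1-3e^{-L}$, we therefore have both (4) and $\Lambda\ge e^{-2}$. An uninterrupted stage appends all its steps, so on this event
$$\sum_jk\bar\Delta_j\le A+24k(H+L)\le e^2\Lambda A+24k(H+L).$$
The complementary event contributes at most $3e^{-L}NT\le1$ to the expectation. $\square$

*Proof (Lemma A.4).* Let $h=\lceil\log_2n\rceil$ and $g=\lfloor\log_2Q\rfloor+1$. The *depth* of a pull $z$ is $|a_z|$. For $j=0,\dots,h$, the intervals of *generation* $j$ are the $2^j$ consecutive equal parts of $\{0,\dots,2^h-1\}$.

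**Concentration.** A *description* consists of a set $P$ of at most $gh$ pulls, a pull $p$, a sign $e$ and an interval $I$ of any generation. It defines the coefficients
$$b_z=c_{a_pe}(a_z)\cdot\mathbb 1\big[\,|a_z|\in I,\ \ z\not\prec p,\ \ z\prec p'\text{ for all }p'\in P\,\big],$$
where $a_pe$ is the string $a_p$ followed by $e$.

Reveal first the rewards of the pulls that precede $p$, and then the others, each group in order of time. This order respects $\prec$. The coefficients vanish on the first group, and that group determines $a_p$. So every $b_z$ is known before $x_z$ is revealed. By Hoeffding's lemma, $\mathbb E\exp(\eta\sum_zb_z\xi_z-\frac{\eta^2}2\sum_zb_z^2)\le1$ for every $\eta$. Taking $\eta=\sqrt{2\kappa/u}$ gives
$$\mathbb P_\theta\Big(\sum_zb_z^2=u,\ \ \sum_zb_z\xi_z>\sqrt{2\kappa u}\Big)\le e^{-\kappa}\qquad\text{for }u=1,\dots,Q.$$
There are at most $(Q+1)^{gh}Q\,2^{h+2}$ descriptions. By a union bound, there is $\kappa\lesssim\ln^3(nQ)$ such that, with probability at least $0.9$, all of them satisfy
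$$\sum_zb_z\xi_z\le\sqrt{2\kappa\,|\{z:b_z\ne0\}|}.\tag{5}$$
Fix such an outcome and a leaf $\lambda$. The rest of the argument is deterministic.

**Thinning.** Let $Z_0$ be the set of pulls whose arm is a proper prefix of $\lambda$. We construct sets $Z_0\supseteq Z_1\supseteq\dots\supseteq Z_h$, and write $Z_j(I)$ for the pulls of $Z_j$ with depth in $I$.

Given $Z_{j-1}$, process the intervals $I$ of generation $j$ from the deepest to the shallowest. Let $I^+$ be the nearest deeper interval of this generation with $Z_j(I^+)\ne\emptyset$. If there is none, set $P_I=\emptyset$. Otherwise choose a nonempty set $P_I\subseteq Z_j(I^+)$ of at most $g$ pulls, such that every pull that precedes all of $P_I$ precedes at least half of $Z_j(I^+)$. Such a set exists, because $g$ independent uniform choices fail with probability at most $Q2^{-g}<1$. In both cases, let
$$Z_j(I)=\{z\in Z_{j-1}(I):z\prec p\text{ for all }p\in P_I\}.$$

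We claim that, for every $j$,
$$\sum_{I\text{ of generation }j}\sqrt{|Z_j(I)|}\le2\sqrt2\,\ell(T).\tag{6}$$
For $j=0$ this holds because a single set is a chain. For $j\ge1$, let $Y_1,Y_2,\dots$ be the nonempty sets in the sum, in order of increasing depth. For each $i\ge3$, the construction provides a pull $p\in Y_{i-1}$ that is preceded by all of $Y_{i-2}$. Like every element of $Y_{i-1}$, it precedes at least half of $Y_i$. Let $Y_i'$ be the set of pulls of $Y_i$ that $p$ precedes, and put $Y_1'=Y_1$ and $Y_2'=Y_2$. By transitivity, $Y'_{i-2}\prec Y'_i$. So the odd-indexed and the even-indexed sets $Y_i'$ form two chains, and $|Y_i'|\ge|Y_i|/2$. This proves (6).

**Decomposition.** Order each $P_I$ arbitrarily, and partition $Z_0$ into pieces of two kinds.

1. For each interval $I$ of generation $j\ge1$ and each $p\in P_I$, take the pulls of $Z_{j-1}(I)$ for which $p$ is the first element of $P_I$ that they do not precede.
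2. For each interval $I$ of generation $h$, take $Z_h(I)$ if it is nonempty, and let $p$ be an earliest pull in it.

In both cases $a_p$ is a proper prefix of $\lambda$, and its length is at least every depth in $I$. Let $e$ be the next sign of $\lambda$ after $a_p$. Then $c_\lambda(a)=c_{a_pe}(a)$ for all strings $a$ with $|a|\in I$.

Let $P$ be the union of the sets $P_{I'}$ over the intervals $I'\supseteq I$ of positive generation. For a piece of the first kind, include from $P_I$ itself only the elements listed before $p$. The description $(P,p,e,I)$ then has $b_z=c_\lambda(a_z)$ on the piece and $b_z=0$ elsewhere. So (5) applies to every piece.

Each set $Z_{j-1}(I')$, with $I'$ of generation $j-1$, contains at most $2g$ pieces of the first kind from generation $j$. By Cauchy–Schwarz, the square roots of their sizes add up to at most $\sqrt{2g\,|Z_{j-1}(I')|}$. Summing (5) over all pieces and using (6), we conclude that
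$$\sum_zc_\lambda(a_z)\xi_z\le\sqrt{2\kappa}\,\big(h\sqrt{2g}+1\big)\,2\sqrt2\,\ell(T)\lesssim\ln^3(nQ)\,\ell(T).\qquad\square$$
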